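\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\algn}[1]{\textsf{#1}}
\newcommand{\sqnorm}[1]{\left\| #1 \right\|^2}
\newcommand{\Exp}[1]{\mathbb{E}\!\left[ #1 \right]}
\newcommand{\bt}{\bar\tau}
\newcommand{\CC}{\mathcal{C}}

\title{Near-Optimal Complexity of an Implicit PAGE Algorithm for Weakly Convex Finite Sums with Arbitrary Component Constants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Condat and Richt\'arik proved that PAGE minimizes a $\mu$-Polyak--{\L}ojasiewicz average of $n$ functions, all $L$-smooth and $\tau$-weakly convex, with $\mathcal{O}((n+L/\mu+\sqrt{nL\tau}/\mu)\log\epsilon^{-1})$ gradients. We let every function have its own constants $(L_i,\tau_i)$ and allow a convex regularizer. An implicit variant of PAGE then needs only $\mathcal{O}((n+\sqrt{nM_{1/2}(\bt+\mu)}/\mu)\log\epsilon^{-1})$ gradients, where $M_{1/2}$ is the power mean of order $1/2$ of the $L_i$ and $\bt$ is the mean of the $\tau_i$. For every list of constants, outside the regime where the term $n$ nearly dominates, a refinement of this bound is optimal among randomized algorithms within a factor $\mathcal{O}(\sqrt{\log n})$. The number of sequential rounds is optimal within a constant factor.
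\end{abstract}

\section{Introduction}

Many problems in statistics and machine learning ask for the minimum of an average of many functions, and these functions are seldom alike. A few may be much stiffer than the others, and the stiff ones need not be the nonconvex ones. Let $\mathcal{X}$ be a Euclidean space and $[n]\coloneqq\{1,\ldots,n\}$. We study the problem
\begin{equation}
\min_{x\in\mathcal{X}}\ F(x)\coloneqq f(x)+h(x),\qquad f\coloneqq\frac1n\sum_{i=1}^n f_i,\label{eqp}
\end{equation}
under three assumptions.
\begin{itemize}
\item Each $f_i$ is $L_i$-smooth, meaning that $\nabla f_i$ is $L_i$-Lipschitz, and $\tau_i$-weakly convex, meaning that $f_i+\frac{\tau_i}{2}\|\cdot\|^2$ is convex. Here $L_i>0$ and $\tau_i\in[0,L_i]$.
\item The function $h$ is proper, closed and convex, and its proximity operator is available.
\item The infimum $F^\star$ of $F$ is finite.
\end{itemize}
We call $(L_i,\tau_i)_{i\in[n]}$ the \emph{profile} of the problem, and we set
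\[
\bt\coloneqq\frac1n\sum_{i=1}^n\tau_i,\qquad M_r\coloneqq\Big(\frac1n\sum_{i=1}^nL_i^r\Big)^{1/r}.
\]
We have $M_{1/2}\le M_{2/3}\le M_1\le\max_iL_i$, and the ratio $M_1/M_{1/2}$ can be close to $n$.

For linear rates, we also assume that $F$ is $\mu$-P{\L}; that is, it satisfies the Polyak--{\L}ojasiewicz inequality \cite{kar16}
\[
\|u\|^2\ge2\mu\big(F(x)-F^\star\big)\quad\text{for every }x\in\mathcal X\text{ and }u\in\partial F(x)\coloneqq\nabla f(x)+\partial h(x),
\]
with $\mu\in(0,M_1]$. The bound $\mu\le M_1$ is automatic if $h=0$ and $f$ is not constant. Condat and Richt\'arik \cite{con25} treat the case $h=0$, $L_i\equiv L$, $\tau_i\equiv\tau$.\medskip

Our method, implicit \algn{PAGE} (\algn{iPAGE}), is Algorithm~\ref{alg1}. It has a parameter $\lambda>0$ with $\lambda\ge\bt$, and it is written in terms of
\[
\varphi_i\coloneqq\frac1n\Big(f_i+\frac{\tau_i}{2}\|\cdot\|^2\Big),\qquad s_i\coloneqq\frac{2L_i}{n\lambda}.
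\]
Each $\varphi_i$ is convex and $\lambda s_i$-smooth, and $f=\sum_i\varphi_i-\frac{\bt}{2}\|\cdot\|^2$. The gradient of $\varphi_i$ is tracked by a \algn{PAGE} estimator \cite{li21} with its own probability $p_i$. The gradient step of \algn{PAGE} is replaced by an inexact proximal step, Algorithm~\ref{alg2}, with the following parameters:
\begin{itemize}
\item $T$ is the smallest power of two with $T\ge4$ and $T^2\ge4\sum_is_i$;
\item the period $m_i$ is the largest power of two not exceeding $T/\max(1,\sqrt{s_i})$, so that $m_i$ divides $T$;
\item $\pi_i\coloneqq\min(1,8s_im_i/T^2)$.
\end{itemize}

\begin{algorithm}[t]
\caption{\algn{iPAGE}}\label{alg1}
\begin{algorithmic}
\STATE \textbf{input:} $x^0\in\operatorname{dom}h$, parameter $\lambda$, probabilities $p_1,\ldots,p_n\in(0,1]$
\STATE $g_i^0\coloneqq\nabla\varphi_i(x^0)$ for every $i\in[n]$
\FOR{$t=0,1,\ldots$}
\STATE $g^t\coloneqq\sum_ig_i^t-\bt x^t$
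\STATE $x^{t+1}\coloneqq\algn{Step}(x^t,g^t)$
\FOR{$i\in[n]$}
\STATE draw independent Bernoulli variables $\theta_i^t,\chi_i^t$ with mean $p_i$
\STATE $g_i^{t+1}\coloneqq\begin{cases}\nabla\varphi_i(x^{t+1})&\text{if }\theta_i^t=1\\ g_i^t+\frac{\chi_i^t}{p_i}\big(\nabla\varphi_i(x^{t+1})-\nabla\varphi_i(x^t)\big)&\text{otherwise}\end{cases}$
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{$\algn{Step}(x,g)$}\label{alg2}
\begin{algorithmic}
\STATE $v^0\coloneqq\bar x^0\coloneqq x$
\FOR{$k=0,\ldots,T-1$}
\FOR{every distinct $m\in\{m_1,\ldots,m_n\}$}
\IF{$m$ divides $k$}
\STATE $w_m\coloneqq z_m\coloneqq\bar x^k$
\STATE $A_m\coloneqq\sum_{i:\,m_i=m}\big(\nabla\varphi_i(w_m)-\nabla\varphi_i(x)\big)$\quad(zero, at no cost, if $k=0$)
\ENDIF
\STATE $y_m\coloneqq z_m+\frac{1}{2m}(w_m-z_m)+\frac2T(v^k-z_m)$
\ENDFOR
\STATE draw $B^k\subset[n]$, including each $i$ independently with probability $\pi_i$
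\STATE $d^k\coloneqq\sum_mA_m+\sum_{i\in B^k}\frac1{\pi_i}\big(\nabla\varphi_i(y_{m_i})-\nabla\varphi_i(w_{m_i})\big)$
\STATE $v^{k+1}\coloneqq\arg\min_v\ h(v)+\langle g+d^k,v\rangle+\frac\lambda2\|v-x\|^2+\frac{\lambda T}{2}\|v-v^k\|^2$
\STATE $z_m\coloneqq y_m+\frac2T(v^{k+1}-v^k)$ for every $m$
\STATE $\bar x^{k+1}\coloneqq\big((T+k)\bar x^k+v^{k+1}\big)/(T+k+1)$
\ENDFOR
\STATE \textbf{return} $\bar x^T$
\end{algorithmic}
\end{algorithm}

We count evaluations of component gradients. We also count \emph{rounds}, where a round is a batch of evaluations that can be done in parallel. One iteration of \algn{iPAGE} takes $T+1$ rounds.\medskip

We make two contributions. The first is a linear rate that strengthens the main theorem of \cite{con25}: the largest smoothness constant is replaced by $M_{1/2}$, the largest weak convexity constant is replaced by $\bt$, the term linear in the condition number is accelerated, and a regularizer is allowed. None of this costs a logarithmic factor. The second is a nearly matching lower bound that holds for each profile separately.

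\subsection{Existing Results}\label{secer}

\algn{PAGE} \cite{li21,li20} is a loopless form of \algn{SARAH} \cite{ngu17}. Let $h=0$, $L_i\equiv L$ and $\kappa\coloneqq L/\mu$. Li et al.\ \cite{li21} obtained the complexity $\mathcal{O}((n+\sqrt n\kappa)\log\epsilon^{-1})$. For $\tau_i\equiv\tau$, Condat and Richt\'arik \cite{con25} improved it to
\begin{equation}
\mathcal{O}\Big(\big(n+\kappa+\kappa\sqrt{n\tau/L}\big)\log\epsilon^{-1}\Big).\label{eqcr}
\end{equation}
Bai et al.\ \cite{bai24} showed that the term $\sqrt n\kappa\log\epsilon^{-1}$ is necessary under mean-squared smoothness. Peng et al.\ \cite{pen26} recently proved this for individually $L$-smooth components and all randomized algorithms. They also showed that restarts save a factor $1+\log(\sqrt n/\kappa)$ when $\kappa\le\sqrt n$. This settles the profile $L_i\equiv\tau_i\equiv L$ for large $n$ and $\kappa\ge3$.

Unequal constants have been studied at the two ends of the range of the $\tau_i$. Without convexity, importance sampling lets \algn{PAGE} depend on $M_1$ in place of $L$ \cite{tyu23}. For convex components and a strongly convex sum, Jin et al.\ \cite{jin22} obtained $\widetilde{\mathcal{O}}(n+\sqrt{nM_{1/2}/\mu})$, where the tilde hides logarithms.

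Weakly convex problems can be reduced to strongly convex ones by the proximal point method, as in \algn{RapGrad} \cite{lan19} and \algn{Katalyst} \cite{che19}. With the solver of \cite{jin22} inside, this reduction leads to
\begin{equation}
\widetilde{\mathcal{O}}\Big(n+n\bt/\mu+\sqrt{nM_{1/2}(\bt+\mu)}/\mu\Big).\label{eqpp}
\end{equation}
The term $n\bt/\mu$ is the cost of visiting all components for every subproblem. We remove it.

Our method borrows several ideas. Proximal subproblems corrected by a recursive gradient estimator appear in \cite{kar24,imp26}. Sampling according to $\sqrt{L_i}$ comes from \cite{all16,jin22}. The pull toward an anchor in Algorithm~\ref{alg2} is the negative momentum of \algn{Katyusha} \cite{all18}; see also \algn{Varag} \cite{var19}. The sources of our lower bound constructions are given in Section~\ref{seclow}.

\section{New Convergence Results}

Let $e_i^t\coloneqq g_i^t-\nabla\varphi_i(x^t)$. We measure progress by the Lyapunov function
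\begin{equation}
\Psi^t\coloneqq F(x^t)-F^\star+\frac1\lambda\sum_{i=1}^n\frac{\|e_i^t\|^2}{p_i}.\label{eqly}
\end{equation}
It bounds $F(x^t)-F^\star$ from above, and $\Psi^0$ equals the initial gap $\Delta_0\coloneqq F(x^0)-F^\star$.

The key property of \algn{Step} is that it removes a fixed fraction of the gap of a proximal subproblem, at a cost that contains neither an additive $n$ nor a logarithm. The components update their anchors at different periods, but the average $\bar x^k$ is common to all of them. Their estimates can therefore be added with no loss in the number of periods.

\begin{lemma}\label{lemstep}
Let $x\in\operatorname{dom}h$ and $g\in\mathcal{X}$, and define
\begin{equation}
P(z)\coloneqq F(z)+\langle g-\nabla f(x),z-x\rangle+\frac{\lambda+\bt}{2}\sqnorm{z-x},\qquad P^\star\coloneqq\min P.\label{eqP}
\end{equation}
Then $x^+\coloneqq\algn{Step}(x,g)$ satisfies $\Exp{P(x^+)}-P^\star\le\frac34\big(P(x)-P^\star\big)$. It is computed with at most $18\sum_i\min(s_i,\sqrt{s_i})$ gradient evaluations in expectation.
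\end{lemma}

The variance caused by a component can be paid for in two ways: by its own curvature, or by the quadratic term in \eqref{eqP}. We choose a set $S\subset[n]$ of components treated in the second way, and we define
\begin{equation}
\omega_i\coloneqq\sqrt{s_i}\quad(i\notin S),\qquad\omega_i\coloneqq s_i^{2/3}\Big(\sum_{j\in S}s_j^{2/3}\Big)^{1/2}\quad(i\in S).\label{eqom}
\end{equation}

\begin{theorem}[linear convergence]\label{theo1}
Suppose that $F$ is $\mu$-P{\L}. In \algn{iPAGE}, let $\lambda>0$ satisfy $\lambda\ge\bt$, let $S\subset[n]$, and suppose that $p_i\ge\min(1,8\omega_i)$ for every $i$. Then, for every $t\ge0$,
\[
\Exp{\Psi^t}\le\rho^t\Delta_0,\qquad\rho\coloneqq1-\min\Big(\frac{\mu}{36(\lambda+\mu)},\ \frac14\min_ip_i\Big).
\]
In addition, $\Psi^t\to0$ with probability one.
\end{theorem}

The best choice of $S$ leads to the quantity
\begin{equation}
\CC(\lambda)\coloneqq\min_{S\subset[n]}\Bigg\{\sqrt{\frac\lambda n}\sum_{i\notin S}\sqrt{L_i}+\frac1n\Big(\sum_{i\in S}L_i^{2/3}\Big)^{3/2}\Bigg\}.\label{eqC}
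\end{equation}
The sets $S=\varnothing$ and $S=[n]$ give $\CC(\lambda)\le\sqrt{nM_{1/2}\lambda}$ and $\CC(\lambda)\le\sqrt n\,M_{2/3}$, respectively.

\begin{corollary}[complexity]\label{cor1}
In Theorem~\ref{theo1}, take $\lambda=\bt+\mu$, a set $S$ attaining \eqref{eqC}, and $p_i=\min(1,8\omega_i+\mu/\lambda)$. Let $0<\epsilon\le\Delta_0/e$. Then \algn{iPAGE} reaches $\Exp{F(x^t)}-F^\star\le\epsilon$ with an expected number of gradient evaluations
\begin{equation}
\mathcal{O}\left(\Big(n+\frac{\CC(\bt+\mu)}{\mu}\Big)\log\frac{\Delta_0}{\epsilon}\right)\ \subset\ \mathcal{O}\left(\Big(n+\frac{\sqrt{nM_{1/2}(\bt+\mu)}}{\mu}\Big)\log\frac{\Delta_0}{\epsilon}\right).\label{eqwork}
\end{equation}
The number of rounds and the number of calls to the proximity operator of $h$ are
\begin{equation}
\mathcal{O}\left(\frac{\sqrt{M_1(\bt+\mu)}}{\mu}\log\frac{\Delta_0}{\epsilon}\right).\label{eqrounds}
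\end{equation}
\end{corollary}

For equal constants, \eqref{eqwork} gives \eqref{eqcr} with $n+\kappa$ replaced by $n+\sqrt{n\kappa}$, so it is never worse. This tuning uses $\mu$. If $\mu$ is unknown, Theorem~\ref{theo1} with $\lambda=\tau+L/n$, $S=\varnothing$ and $p_i=\min(1,8\omega_i)$ still gives \eqref{eqcr}.

For unequal constants, the gain over all the bounds of Section~\ref{secer} can be polynomial in $n$. Suppose that $f_1$ is convex with $L_1=n^2L$, that $L_i=L$ and $\tau_i=L/\sqrt n$ for $i\ge2$, and that $\kappa=L/\mu\ge n$. Then $M_{1/2}\le4L$, whereas $M_1\ge nL$. Up to constants and logarithms, the guarantees are as follows.
\begin{center}
\begin{tabular}{lc}
\hline
\algn{PAGE}, bound \eqref{eqcr} with the largest constants & $n^2\kappa$\\
\algn{PAGE} with importance sampling \cite{tyu23} & $n^{3/2}\kappa$\\
Proximal point reduction, bound \eqref{eqpp} & $n^{1/2}\kappa$\\
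\algn{iPAGE}, bound \eqref{eqwork} & $n^{1/4}\kappa$\\
\hline
\end{tabular}
\end{center}

For convex components with equal constants, \eqref{eqwork} is the accelerated rate $\mathcal{O}((n+\sqrt{n\kappa})\log\epsilon^{-1})$, in line with \cite{var19}. This contradicts the lower bound $\widetilde\Omega((n+\kappa)\log\epsilon^{-1})$ stated for that case in \cite{con25}. The argument there applies the bound of Yue et al.\ \cite{yue23} to convex functions, but the hard function of \cite{yue23} is nonconvex.\medskip

We next show that $\CC$ is intrinsic to the problem. Let $h=0$ and $x^0=0$. In each round, an \emph{algorithm} submits finitely many queries $(i,x)$ and receives $(f_i(x),\nabla f_i(x))$ for each of them. Its queries, stopping time and output may be any measurable functions of the earlier answers and of a random seed.

\begin{theorem}[near-optimality for every profile]\label{theo2}
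There are universal constants $c,C>0$ with the following property. Fix a profile, $\mu\in(0,M_1]$ and $0<\epsilon\le c\Delta$. Let $J$ be the smaller of $1+\log n$ and the number of distinct values of $\lfloor\log_2L_i\rfloor$. Consider the $\mu$-P{\L} problems, in all dimensions, that have this profile and satisfy $f(0)-f^\star\le\Delta$. Suppose that on each of them an algorithm has expected error at most $\epsilon$, using at most $W<\infty$ queries and $R$ rounds in expectation. Then
\[
W\ge\max\left\{\frac n2,\ \Big(\frac{c\,\CC(\bt+\mu)}{\mu\sqrt J}-Cn\Big)\log\frac\Delta\epsilon\right\}.
\]
If $M_1\ge32\mu$, then also
\[
R\ge c\,\frac{\sqrt{M_1(\bt+\mu)}}{\mu}\log\frac\Delta\epsilon.
\]
\end{theorem}

Thus \eqref{eqrounds} is optimal, however many queries are allowed. The bound \eqref{eqwork} is optimal within a factor $\mathcal{O}(\sqrt J)$ as soon as $\CC(\bt+\mu)/\mu$ exceeds a constant multiple of $n\sqrt J$. This factor is constant when the $L_i$ have a bounded number of orders of magnitude, as in the example above. Below the threshold, the bounds agree within $\mathcal{O}(\sqrt J)$ only for fixed $\epsilon/\Delta$. We do not optimize the term $n\log\epsilon^{-1}$, which can be reduced for very well-conditioned problems \cite{pen26}.\medskip

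Finally, we drop the P{\L} condition. Define
\[
\hat x\coloneqq\arg\min_z\Big\{F(z)+\frac{3\lambda}{2}\sqnorm{z-x}\Big\},\qquad\mathcal{G}(x)\coloneqq3\lambda(x-\hat x)\in\partial F(\hat x).
\]
The vector $\mathcal{G}(x)$ is the gradient of a Moreau envelope of $F$, the usual measure of stationarity for weakly convex problems \cite{dav19}.

\begin{theorem}[sublinear convergence]\label{theo3}
Choose $\lambda$, $S$ and the $p_i$ as in Theorem~\ref{theo1}, without assuming the P{\L} condition. Let $N\ge1$ and draw $\tilde x$ uniformly from $x^0,\ldots,x^{N-1}$. Then
\[
\Exp{\sqnorm{\mathcal{G}(\tilde x)}}\le\frac{72\lambda\Delta_0}{N}.
\]
\end{theorem}

\begin{corollary}[complexity]\label{cor2}
Suppose that $h=0$ and $\bt>0$. Two successive runs of \algn{iPAGE} find a point $z$ with $\Exp{\sqnorm{\nabla f(z)}}\le\epsilon$, with an expected number of gradient evaluations
\[
\mathcal{O}\left(\frac{\CC(\bt)\Delta_0}{\epsilon}+\Big(n+\frac{\CC(\bt)}{\bt}\Big)\log\frac{eM_1}{\bt}\right).
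\]
\end{corollary}

The leading term is at most $\sqrt{nM_{1/2}\bt}\,\Delta_0/\epsilon$. The corresponding term in \cite{con25} is $\sqrt n\max_iL_i\,\Delta_0/\epsilon$, whatever the weak convexity constants are.

\section{Conclusion}

When each component has its own refresh probability and its own anchor period, the gradient complexity of weakly convex finite sums is governed by the quantity $\CC$ in \eqref{eqC}. It depends on the weak convexity constants only through their mean, and it is at most $\sqrt{nM_{1/2}\lambda}$. Under the P{\L} condition, \algn{iPAGE} attains this complexity in an optimal number of rounds. Our analysis leaves two gaps: the factor $\sqrt J\le\sqrt{1+\log n}$, and the dependence on $\epsilon$ when the term $n$ dominates.

\appendix
\section{Proofs}

Let $D_i(x,y)\coloneqq\varphi_i(x)-\varphi_i(y)-\langle\nabla\varphi_i(y),x-y\rangle$. Since $\varphi_i$ is convex and $\lambda s_i$-smooth, we have \cite[Theorem 2.1.5]{nes04}
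\begin{equation}
\sqnorm{\nabla\varphi_i(x)-\nabla\varphi_i(y)}\le\min\big(2\lambda s_iD_i(x,y),\ \lambda^2s_i^2\sqnorm{x-y}\big).\label{eqco}
\end{equation}

\subsection{Proof of Lemma~\ref{lemstep}}

Set $\psi_i\coloneqq D_i(\cdot,x)$ and $r(v)\coloneqq f(x)+\langle g,v-x\rangle+\frac\lambda2\sqnorm{v-x}+h(v)$. Then
\begin{equation}
P=\sum_i\psi_i+r.\label{eqsplit}
\end{equation}
Hence $P$ is $\lambda$-strongly convex and has a unique minimizer $x^\star$. The function $\psi_i$ differs from $\varphi_i$ by an affine function, so its Bregman distance is also $D_i$. Let $u\coloneqq(x+x^\star)/2$.

\textbf{First}, we study one component. Fix $i$, and write $m=m_i$ and $\beta_i\coloneqq T/(4m)$. At iteration $k$, denote by $w_i^k,z^k,y_i^k$ the values of $w_m,z_m,y_m$ when $d^k$ is formed. Denote by $z_+^k$ the value of $z_m$ at the end of that iteration. Then
\begin{equation}
\tfrac T2z_+^k=\big(\tfrac T2-\beta_i-1\big)z^k+\beta_iw_i^k+v^{k+1},\label{eqz}
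\end{equation}
and the coefficients are nonnegative because $T\ge4$. Let $l$ be the affine function tangent to $\psi_i$ at $y_i^k$. Since $z^k_+-y^k_i=\frac2T(v^{k+1}-v^k)$, smoothness gives
\[
\tfrac T2\psi_i(z_+^k)\le\tfrac T2\,l(z_+^k)+\tfrac{\lambda s_i}{T}\|v^{k+1}-v^k\|^2.
\]
We expand $l(z_+^k)$ by \eqref{eqz}, and use $l\le\psi_i$ and $l(w_i^k)=\psi_i(w_i^k)-D_i(w_i^k,y_i^k)$. This yields
\begin{equation}
\tfrac T2\big(\psi_i(z_+^k)-\psi_i(z^k)\big)+(\beta_i+1)\psi_i(z^k)-\beta_i\psi_i(w_i^k)\le E_i^k,\label{eqone}
\end{equation}
where
\[
E_i^k\coloneqq\psi_i(u)+\langle\nabla\psi_i(y_i^k),v^{k+1}-u\rangle-\beta_iD_i(w_i^k,y_i^k)+\tfrac{\lambda s_i}{T}\|v^{k+1}-v^k\|^2.
\]
Consider a period $k_0\le k<k_0+m$, where $m$ divides $k_0$. During this period, $w_i^k=z^{k_0}=\bar x^{k_0}$, and $z^{k+1}=z_+^k$ for $k<k_0+m-1$. We sum \eqref{eqone} over the period and add $(T+k_0)\psi_i(\bar x^{k_0})$ to both sides. Since $m\beta_i=T/4$, the left side becomes
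\[
\tfrac T2\psi_i(z_+^{k_0+m-1})+(\beta_i+1)\sum_{k=k_0}^{k_0+m-1}\psi_i(z^k)+\big(\tfrac T4+k_0\big)\psi_i(\bar x^{k_0}).
\]
These weights are positive and sum to $T+k_0+m$. Summing \eqref{eqz} in the same way shows that the weighted sum of the points is
\[
(T+k_0)\bar x^{k_0}+\sum_{k=k_0}^{k_0+m-1}v^{k+1}=(T+k_0+m)\,\bar x^{k_0+m}.
\]
By Jensen's inequality,
\[
(T+k_0+m)\psi_i(\bar x^{k_0+m})\le(T+k_0)\psi_i(\bar x^{k_0})+\sum_{k=k_0}^{k_0+m-1}E_i^k.
\]
Adding the $T/m$ periods gives $2T\psi_i(x^+)\le T\psi_i(x)+\sum_{k<T}E_i^k$. Convexity also gives $2Tr(x^+)\le Tr(x)+\sum_{k<T}r(v^{k+1})$. Therefore
\begin{equation}
2TP(x^+)\le TP(x)+\sum_{k<T}\Big(r(v^{k+1})+\sum_iE_i^k\Big).\label{eqsum}
\end{equation}

\textbf{Second}, we control the sampling noise $\xi^k\coloneqq d^k-\sum_i\nabla\psi_i(y_i^k)$. Let $\mathbb{E}_k$ denote the expectation given $B^0,\ldots,B^{k-1}$. We have $\mathbb{E}_k[\xi^k]=0$. By independence and \eqref{eqco},
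\begin{equation}
\mathbb{E}_k\|\xi^k\|^2=\sum_i\Big(\frac1{\pi_i}-1\Big)\|\nabla\varphi_i(y_i^k)-\nabla\varphi_i(w_i^k)\|^2\le\lambda T\sum_i\beta_iD_i(w_i^k,y_i^k),\label{eqnoise}
\end{equation}
because $1/\pi_i-1\le T^2/(8s_im_i)$.

\textbf{Third}, the optimality of $v^{k+1}$ gives
\[
r(v^{k+1})+\langle d^k,v^{k+1}-u\rangle\le r(u)+\tfrac{\lambda T}{2}\big(\|v^k-u\|^2-\|v^{k+1}-u\|^2-\|v^{k+1}-v^k\|^2\big).
\]
We have $\sum_i\lambda s_i/T\le\lambda T/4$, and $-\langle\xi^k,v^{k+1}-v^k\rangle\le\frac{\lambda T}{4}\|v^{k+1}-v^k\|^2+\frac{1}{\lambda T}\|\xi^k\|^2$. Hence
\begin{align*}
r(v^{k+1})+\sum_iE_i^k&\le P(u)+\tfrac{\lambda T}{2}\big(\|v^k-u\|^2-\|v^{k+1}-u\|^2\big)\\
&\quad-\langle\xi^k,v^k-u\rangle+\tfrac1{\lambda T}\|\xi^k\|^2-\sum_i\beta_iD_i(w_i^k,y_i^k).
\end{align*}
The second line has nonpositive expectation, by \eqref{eqnoise}. Substituting in \eqref{eqsum} and telescoping, we obtain
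\[
2\,\Exp{P(x^+)}\le P(x)+P(u)+\tfrac\lambda2\sqnorm{x-u}.
\]
By strong convexity, $P(u)\le\frac12(P(x)+P^\star)-\frac\lambda8\sqnorm{x-x^\star}$. Since $\frac\lambda2\sqnorm{x-u}=\frac\lambda8\sqnorm{x-x^\star}$, the contraction follows.

It remains to count the evaluations of $\nabla\varphi_i$. Sampling uses $2T\pi_i\le16s_im_i/T\le16\min(s_i,\sqrt{s_i})$ of them on average. If $s_i\le1$, then $m_i=T$ and no other evaluation is needed. If $s_i>1$, the sums $A_m$ use one evaluation at $x$ and $T/m_i-1$ at anchors, and $T/m_i\le2\sqrt{s_i}$.\qed

\subsection{Proof of Theorem~\ref{theo1} and Corollary~\ref{cor1}}

Fix $t$. Let $P$ be the function \eqref{eqP} for $(x,g)=(x^t,g^t)$, with minimizer $x^\star$. Set
\[
e^t\coloneqq g^t-\nabla f(x^t)=\sum_ie_i^t,\qquad\delta^t\coloneqq P(x^t)-P^\star=F(x^t)-P^\star,
\]
and define $\Gamma(x)\coloneqq F(x)-F(\hat x)-\frac{3\lambda}{2}\sqnorm{x-\hat x}$.

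\textbf{First}, we bound the objective. Young's inequality and $0\le\bt\le\lambda$ give, for every $z$,
\[
F(z)-\frac{\|e^t\|^2}{2\lambda}\le P(z)\le F(z)+\frac{3\lambda}{2}\|z-x^t\|^2+\frac{\|e^t\|^2}{2\lambda}.
\]
We combine the left inequality with Lemma~\ref{lemstep}, and minimize over $z$ in the right one:
\begin{equation}
\Exp{F(x^{t+1})}\le\Exp{F(x^t)-\frac{\delta^t}{4}+\frac{\|e^t\|^2}{2\lambda}},\qquad\delta^t\ge\Gamma(x^t)-\frac{\|e^t\|^2}{2\lambda}.\label{eqdesc}
\end{equation}

\textbf{Second}, we bound the increments $a_i^t\coloneqq\nabla\varphi_i(x^{t+1})-\nabla\varphi_i(x^t)$. By \eqref{eqsplit} and the optimality condition at $x^\star$,
\[
P(z)-P^\star\ge\sum_iD_i(z,x^\star)+\frac\lambda2\sqnorm{z-x^\star}.
\]
We apply the first bound of \eqref{eqco} for $i\notin S$ and the second for $i\in S$. Since $\sum_{i\in S}s_i^2/\omega_i^2\le1$, we get
\[
\sum_i\frac{\sqnorm{\nabla\varphi_i(z)-\nabla\varphi_i(x^\star)}}{\omega_i^2}\le2\lambda\sum_{i\notin S}D_i(z,x^\star)+\lambda^2\sqnorm{z-x^\star}\le2\lambda\big(P(z)-P^\star\big).
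\]
We use this at $z=x^t$ and $z=x^{t+1}$, together with Lemma~\ref{lemstep}:
\begin{equation}
\sum_i\frac{\Exp{\|a_i^t\|^2}}{\omega_i^2}\le4\lambda\Big(1+\frac34\Big)\Exp{\delta^t}=7\lambda\,\Exp{\delta^t}.\label{eqinc}
\end{equation}

\textbf{Third}, the errors satisfy
\[
e_i^{t+1}=(1-\theta_i^t)\Big(e_i^t+\Big(\frac{\chi_i^t}{p_i}-1\Big)a_i^t\Big),
\]
where the coins are independent of the vectors $e_j^t$ and $a_j^t$. For $i\ne j$, it follows that
\[
\Exp{\langle e_i^{t+1},e_j^{t+1}\rangle}=(1-p_i)(1-p_j)\,\Exp{\langle e_i^t,e_j^t\rangle}.
\]
Since $e_i^0=0$, all these expectations vanish, and $\Exp{\|e^t\|^2}=\sum_i\Exp{\|e_i^t\|^2}$. Moreover,
\[
\frac{\Exp{\|e_i^{t+1}\|^2}}{p_i}=\frac{\Exp{\|e_i^t\|^2}}{p_i}-\Exp{\|e_i^t\|^2}+\frac{(1-p_i)^2}{p_i^2}\Exp{\|a_i^t\|^2}.
\]
Either $p_i=1$ or $p_i\ge8\omega_i$, so the last coefficient is at most $1/(64\omega_i^2)$. We sum over $i$, divide by $\lambda$, and use \eqref{eqdesc} and \eqref{eqinc}. As $\frac14-\frac7{64}\ge\frac18$ and $\delta^t\ge0$,
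\begin{align}
\Exp{\Psi^{t+1}}&\le\Exp{\Psi^t}-\frac18\Exp{\delta^t}-\frac1{2\lambda}\Exp{\|e^t\|^2}\notag\\
&\le\Exp{\Psi^t}-\frac18\Exp{\Gamma(x^t)}-\frac1{4\lambda}\sum_i\Exp{\|e_i^t\|^2}.\label{eqmain}
\end{align}
The function minimized by $\hat x$ is $2\lambda$-strongly convex, so
\begin{equation}
\lambda\sqnorm{x-\hat x}\le\Gamma(x),\qquad\sqnorm{\mathcal{G}(x)}\le9\lambda\Gamma(x).\label{eqG}
\end{equation}

Up to this point, the P{\L} condition has not been used. Applying it at $\hat x$ gives
\[
F(x)-F^\star\le\Gamma(x)+\frac{3\lambda}{2}\sqnorm{x-\hat x}+\frac{\sqnorm{\mathcal{G}(x)}}{2\mu}\le\frac92\Big(1+\frac\lambda\mu\Big)\Gamma(x).
\]
With \eqref{eqmain}, this proves $\Exp{\Psi^{t+1}}\le\rho\,\Exp{\Psi^t}$. In particular, $\sum_t\Psi^t$ has finite expectation, so $\Psi^t\to0$ with probability one. This proves the theorem.

With the parameters of the corollary, $\rho\le1-\mu/(72\lambda)$. Hence $\lceil72(\lambda/\mu)\log(\Delta_0/\epsilon)\rceil$ iterations suffice. By \eqref{eqom}, we have $\omega_i\ge\min(s_i,\sqrt{s_i})$ and $\lambda\sum_i\omega_i\le2\CC(\lambda)$. The expected cost of an iteration is therefore at most
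\begin{equation}
3\sum_ip_i+18\sum_i\omega_i\le\frac{3n\mu+84\,\CC(\lambda)}{\lambda}.\label{eqcost}
\end{equation}
Adding the $n$ initial evaluations gives \eqref{eqwork}. Finally, $\sum_is_i=2M_1/\lambda\ge1$, so $T=\mathcal{O}(\sqrt{M_1/\lambda})$. This gives \eqref{eqrounds}.\qed

\subsection{Proof of Theorem~\ref{theo2}}\label{seclow}

We place independent hard problems on disjoint groups of variables, as in \cite{woo16,zho19}, and fit their sizes to the profile. Random rotations and flat regions hide information, as in \cite{woo16}. Lemma~\ref{lemA} adapts the chains of Nesterov \cite{nes04} and Carmon et al.\ \cite{car21}, with the geometric scaling of Yue et al.\ \cite{yue23}. Lemma~\ref{lemB} is a version of the dense weak hiding construction of Peng et al.\ \cite{pen26}. We include its proof because we need a hard distribution, for every number of components.

In this section, $c$ and $C$ denote positive universal constants that may change from line to line, and $\ell\coloneqq\log(\Delta/\epsilon)$. A function $G$ has \emph{curvature in} $[-\alpha,\beta]$ if $G+\frac\alpha2\|\cdot\|^2$ and $\frac\beta2\|\cdot\|^2-G$ are convex. If $0\le\alpha\le\beta$, such a function is $\beta$-smooth.

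A \emph{block} of size $k$, curvature $[-\alpha,\beta]$ and \emph{hardness} $Q>0$ is a random tuple $(G_1,\ldots,G_k)$ of functions on a Euclidean space with three properties:
\begin{itemize}
\item each $G_i$ has curvature in $[-\alpha,\beta]$;
\item their average $G$ is $\mu$-P{\L}, and its initial gap $G(0)-G^\star>0$ is deterministic;
\item for every algorithm making at most $Q$ queries, the output $x$ satisfies, with probability at least $3/4$,
\begin{equation}
G(x)-G^\star\ge\tfrac1{41}e^{-\ell/2}\big(G(0)-G^\star\big).\label{eqhard}
\end{equation}
\end{itemize}
Replacing each $G_i$ by $a^2G_i(\cdot/a)$ preserves these properties. We can thus give the initial gap any positive value.

\begin{lemma}\label{lemhide}
Let $u_1,\ldots,u_N$ be a uniformly random orthonormal family in $\mathbb{R}^d$. A procedure names at most $M$ points and asks for some of the $u_l$ to be revealed. Each decision depends only on an independent seed and on the vectors revealed so far. Let $r,\zeta>0$, and let $d$ be large enough in terms of $N,M,r,\zeta$. Then, with probability at least $3/4$, every named point $y$ with $\|y\|\le r$ satisfies $|\langle u_l,y\rangle|<\zeta$ for all $u_l$ that were hidden when $y$ was named.
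\end{lemma}

\begin{proof}
Given the past, a hidden vector is uniform on the unit sphere of a subspace of dimension at least $d-N$. Markov's inequality and a union bound show that the probability of failure is at most $MNr^2/(\zeta^2(d-N))$.
\end{proof}

\begin{lemma}\label{lemA}
Let $0\le\alpha\le\beta$ and $\beta\ge16\mu$. There is a block of size $1$, curvature $[-\alpha,\beta]$ and hardness $Q\ge c\ell\sqrt{\beta(\alpha+\mu)}/\mu$. For any prescribed $M$, it can be chosen so that the third property also holds for algorithms using at most $Q$ rounds and $M$ queries.
\end{lemma}

\begin{proof}
We choose $Q$ and a scale $\gamma\ge2\mu$ below, and set $k\coloneqq\lfloor Q\rfloor$. We first construct a function $G=\frac12\|\cdot\|^2+H$ on $\mathbb{R}^N$, with $N>k$, and a number $\zeta_0>0$, such that:
\begin{enumerate}
\item[(a)] $H$ has a Lipschitz gradient and is the sum of a convex function and a Lipschitz function, both differentiable;
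\item[(b)] for every $j\in[N]$, $H(z)=H(z_1,\ldots,z_j,0,\ldots,0)$ on the open set where $|z_i|<\zeta_0$ for all $i\ge j$;
\item[(c)] $\gamma G$ is $\mu$-P{\L} and has a minimizer;
\item[(d)] \eqref{eqhard} holds at every $z$ with $|z_i|<\zeta_0$ for all $i>k$.
\end{enumerate}

\textbf{Case $\alpha<2^{21}\mu$.} Let $\gamma\coloneqq2\mu$, $b\coloneqq\beta/(16\mu)$, $Q\coloneqq\ell\sqrt b/4$, $N\coloneqq2k+1$, and
\[
H(z)\coloneqq-z_1+\frac b2\sum_{i=2}^N(z_{i-1}-z_i-\zeta)_+^2,\qquad\zeta_0\coloneqq\zeta/2.
\]
Then $Q$ has the required order, $H$ has curvature in $[0,4b]$, and (a)--(c) hold for every $\zeta>0$.

For (d), first take $\zeta=0$. Define $\omega>0$ by $2b(\cosh\omega-1)=1$, so that $b\omega^2\le1$. The optimality conditions show that the minimizer $y$ of $G$ is a positive multiple of $\big(\cosh((N+\frac12-i)\omega)\big)_{i\in[N]}$. Hence $e^{-\omega}y_{i-1}\le y_i\le y_{i-1}$, and
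\[
G(0)-G^\star=\frac12\|y\|^2+\frac b2\sum_{i=2}^N(y_{i-1}-y_i)^2\le\|y\|^2,\qquad\sum_{i>k}y_i^2\ge\frac12e^{-2k\omega}\|y\|^2.
\]
Since $2k\omega\le\ell/2$, we have $\frac12\sum_{i>k}y_i^2\ge\frac14e^{-\ell/2}(G(0)-G^\star)$. For $\zeta>0$, let $y^\zeta$ be the minimizer. Strong convexity bounds the gap at the points in (d) from below by $\frac12\sum_{i>k}(y_i^\zeta-\zeta_0)_+^2$. The minimizer and the minimum are continuous in $\zeta$, so (d) holds for small $\zeta>0$.

\textbf{Case $\alpha\ge2^{21}\mu$.} Let
\[
\gamma\coloneqq\frac\alpha8,\quad m\coloneqq\big\lfloor\sqrt{\beta/\alpha}\big\rfloor,\quad K\coloneqq\Big\lfloor\frac{\alpha}{2^{21}\mu}\Big\rfloor,\quad s\coloneqq1-\frac1{16mK},\quad\zeta\coloneqq\frac1{256m}.
\]
Set $Q\coloneqq2mK\ell$, which has the required order, and $N\coloneqq k+4mK$. Let $\sigma$ be the continuous function equal to $0$ on $(-\infty,\frac12]$, equal to $1$ on $[1-\zeta,\infty)$, and affine in between. Let $V(t)\coloneqq t^2/2-\int_0^t\sigma$. Then $V\ge0$ on $\mathbb{R}$, $V'\ge-\zeta$ on $[0,\infty)$, and $V\ge\frac19$ on $[\frac12,\infty)$.

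Put $a_i\coloneqq s^i$, $b_1\coloneqq m$, and $b_i\coloneqq m^2$ for $i\ge2$. With $t_0\coloneqq0$ and $t_i\coloneqq1+z_i/a_i$, define
\[
G(z)\coloneqq\sum_{i=1}^Na_i^2\Big(\frac{b_i}{2}(t_i-t_{i-1}-\zeta)_+^2+V(t_i)\Big),\qquad\zeta_0\coloneqq\zeta a_N/2.
\]
The minimum $G^\star=0$ is attained when all $t_i$ vanish. The function $a_i^2V(t_i)-z_i^2/2$ is Lipschitz in $z_i$, has curvature in $[-3,0]$, and is constant for $z_i\ge-\zeta a_i$. The coupling term of index $i\ge2$ vanishes when $|z_{i-1}|,|z_i|<\zeta_0$. This gives (a) and (b), and $H$ has curvature in $[-3,4m^2]$.

Since $\sum_ia_i^2\le16mK$, we have $G(0)\le9mK$. At the points in (d),
\[
G(z)\ge\frac19\sum_{i>k}a_i^2\ge\frac29mKs^{2k}\ge\frac29mKe^{-\ell/2}.
\]
This proves (d).

For (c), observe that $\widetilde G\coloneqq G+\sum_ia_i^2\int_0^{t_i}\sigma$ is $1$-strongly convex with minimum $0$. Let $j$ be the first index with $t_j>\frac12$. Then
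\begin{equation}
G\le\widetilde G\le\tfrac12\|\nabla\widetilde G\|^2\le\sqnorm{\nabla G}+\sum_{i\ge j}a_i^2\le\sqnorm{\nabla G}+16mKa_j^2.\label{eqpl1}
\end{equation}
If there is no such index, then $G\le\sqnorm{\nabla G}$. We claim that otherwise $\|\nabla G\|\ge\sqrt m\,a_j/64$. With \eqref{eqpl1}, this gives $G\le2^{17}K\sqnorm{\nabla G}$, and (c) follows because $2^{-18}\gamma/K\ge\mu$.

Suppose that the claim fails. Let $Y_l\coloneqq a_l^2b_l(t_l-t_{l-1}-\zeta)_+$ for $l\in[N]$, and $Y_{N+1}\coloneqq0$. Then
\begin{equation}
a_l\,\partial_lG=Y_l-Y_{l+1}+a_l^2V'(t_l).\label{eqflux}
\end{equation}
There is an index $i$ with $\max(1,j-m)\le i\le j$ such that
\begin{equation}
Y_i+\sum_{l=i}^{j-1}a_l^2V'(t_l)\ge\Big(\frac m4-m^2\zeta\Big)a_j^2.\label{eqstart}
\end{equation}
To see this, take the smallest $i_0\ge\max(1,j-m)$ such that $t_l\ge\frac14$ for all $l\in[i_0,j]$. Then $V'(t_l)\ge\frac14$ for $i_0\le l<j$. If $i_0=j-m$, take $i=i_0$, and the sum alone suffices. If $i_0=1$, take $i=1$, and $Y_1$ alone suffices. Otherwise $t_{i_0-1}<\frac14$, so some $i\in[i_0,j]$ has $t_i-t_{i-1}\ge\frac1{4m}$, and $Y_i$ alone suffices.

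We now show by induction on $q=j+1,\ldots,j+13m$ that $q\le N$ and $t_q\ge t_{q-1}+\frac1{8m}$. The induction hypothesis gives $V'(t_l)\ge-\zeta$ for $j\le l<q$. Since $s^m\ge\frac{15}{16}$,
\[
\sum_{l=i}^{q-1}a_l|\partial_lG|\le\sqrt{14m}\cdot\frac{16}{15}a_j\|\nabla G\|\le\frac{m}{16}a_j^2.
\]
Summing \eqref{eqflux} from $i$ to $q-1$ and using \eqref{eqstart}, we obtain
\[
Y_q\ge\Big(\frac m4-m^2\zeta-13m\zeta-\frac m{16}\Big)a_j^2\ge\frac m8a_j^2.
\]
Hence $q\ne N+1$ and $t_q-t_{q-1}\ge\frac1{8m}$, which completes the induction.

It follows that $t_q\ge2$ for $j+12m\le q\le j+13m$. Thus
\[
Z\coloneqq\sum_la_l^2(t_l-1)_+^2\ge\Big(\frac{15}{16}\Big)^{26}ma_j^2\ge\frac m6a_j^2.
\]
Now multiply \eqref{eqflux} by $(t_l-1)_+$ and sum over $l$. The terms in $Y$ add up to $\sum_lY_l\big((t_l-1)_+-(t_{l-1}-1)_+\big)\ge0$, and $V'(t)=t-1$ for $t\ge1$. Therefore $Z\le\sqrt Z\,\|\nabla G\|$, so $Z\le\sqnorm{\nabla G}<ma_j^2/4096$. This contradiction proves the claim.

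\textbf{Rotation and cutoff.} Let $U\in\mathbb{R}^{d\times N}$ have uniformly random orthonormal columns $u_1,\ldots,u_N$. Let $\psi_0:\mathbb{R}\to[0,1]$ be smooth, equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. For small $\eta>0$, set $\psi(x)\coloneqq\psi_0(\eta\log(\eta\|x\|))$, with $\psi(0)\coloneqq1$, and
\[
G_U(x)\coloneqq\tfrac12\|x\|^2+\psi(x)H(U^\top x).
\]
We have $\psi=1$ for $\|x\|\le1/\eta$, and $\psi=0$ for $\|x\|\ge r\coloneqq e^{1/\eta}/\eta$. Also, $\|\nabla\psi\|\le C\eta/\|x\|$ and $\|\nabla^2\psi\|\le C\eta/\|x\|^2$. In the rest of this proof, the constants in $\mathcal{O}(\cdot)$ depend on $H$, but not on $d$, $U$ or $\eta$.

The derivatives of $\psi$ contribute $\mathcal{O}(\eta)$ to the almost-everywhere Hessian of $G_U$. Up to this error, $\gamma G_U$ has curvature in $[2\mu,2\mu+\frac\beta2]$ in the first case, and in $[-\frac\alpha4,\frac{5\beta}8]$ in the second. For small $\eta$, its curvature is thus in $[-\alpha,\beta]$.

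For $\|x\|\le1/\eta$, we have $G_U(x)=G(U^\top x)+\frac12\|x-UU^\top x\|^2$. By (a),
\[
-\mathcal{O}(1+\|z\|)\le H(z)\le\langle\nabla H(z),z\rangle+\mathcal{O}(1+\|z\|).
\]
So, for small $\eta$ and $\|x\|\ge1/\eta$, we have $G_U(x)\ge G(0)$ and
\[
G_U(x)-G^\star\le\langle\nabla G_U(x),x\rangle-\big(\tfrac12-\mathcal{O}(\eta)\big)\|x\|^2\le\sqnorm{\nabla G_U(x)}.
\]
We also take $1/\eta$ larger than the norm of a minimizer of $G$. Then $\inf G_U=G^\star$. By (c) and $\gamma\ge2\mu$, the function $\gamma G_U$ is $\mu$-P{\L}.

\textbf{Hardness.} We simulate the algorithm as follows. After it names the points of round $j$, we reveal $u_j$ and answer as if the columns $u_{j+1},\ldots,u_N$ were zero. Apply Lemma~\ref{lemhide}, with $r$ and $\zeta_0$, to the queries and the output. On the event of that lemma, all the answers are correct: by (b) for queries of norm at most $r$, and because $\psi$ vanishes near the other queries. The true and simulated runs then coincide. After at most $k$ rounds, the output $x$ has $\|x\|\ge1/\eta$, or else $U^\top x$ satisfies the condition in (d). In both cases, \eqref{eqhard} holds for $\gamma G_U$.
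\end{proof}

\begin{lemma}\label{lemB}
There is a universal constant $C_0\ge1$ such that, for every $k\ge1$ and $\alpha\ge C_0\sqrt k\,\mu$, there is a block of size $k$, curvature $[-\alpha,\alpha]$ and hardness $Q\ge c\ell\sqrt k\,\alpha/\mu$.
\end{lemma}

\begin{proof}
Let $K\ge2$ be an integer, to be chosen later. Set
\[
s\coloneqq\sqrt{1-1/K},\quad a_j\coloneqq s^j,\quad N_0\coloneqq\lfloor K\ell/4\rfloor,\quad N\coloneqq N_0+K+1,\quad Q\coloneqq kK\ell/32.
\]
Let $(u_{ij})_{i\in[k],j\in[N]}$ be a uniformly random orthonormal family in $\mathbb{R}^d$, and let $\theta_j\coloneqq k^{-1/2}\sum_iu_{ij}$. Let $\Pi(z)\coloneqq z/\sqrt{1+\|z\|^2}$. Fix a smooth nondecreasing function $\chi$ equal to $0$ on $(-\infty,\frac12]$ and to $1$ on $[\frac23,\infty)$. For $x=(x_1,\ldots,x_N)\in(\mathbb{R}^d)^N$, put $z_j\coloneqq x_j/a_j$, $q_j\coloneqq\langle\theta_j,\Pi(z_j)\rangle$, $q_0\coloneqq1$, and
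\[
G_i(x)\coloneqq\sum_{j=1}^Na_j^2\Big(\tfrac18\|z_j\|^2-\chi(q_{j-1})\big(1+\sqrt k\,\langle u_{ij},\Pi(z_j)\rangle\big)\Big).
\]
The map $\Pi$ and its first two derivatives are bounded independently of $d$. Each term involves only $x_{j-1}$ and $x_j$, and $a_j\le a_{j-1}$. Hence $G_i$ is $C_1\sqrt k$-smooth for a universal constant $C_1$. The average of the $G_i$ is
\[
G=\sum_ja_j^2B_j,\qquad B_j\coloneqq\tfrac18\|z_j\|^2-\chi(q_{j-1})(1+q_j).
\]

\textbf{The P{\L} inequality.} For a unit vector $\theta$, let $q(z)\coloneqq\langle\theta,\Pi(z)\rangle$ and $r(z)\coloneqq\frac18\|z\|^2-1-q(z)$. For $\gamma\ge1$, the equation $z/4=\gamma\nabla q(z)$ forces $z=t\theta$ with $t(1+t^2)^{3/2}=4\gamma$. Then $t>1$ and $q(z)>\frac23$. In particular, the coercive function $r$ has a unique critical point, and its minimum $r^\star$ lies in $[-2,-1]$. The Hessian there has the positive eigenvalues $\frac14+3t(1+t^2)^{-5/2}$ and $\frac14+t(1+t^2)^{-3/2}$. Since $\|\nabla q\|\le1$, compactness and the quadratic growth at infinity give
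\begin{equation}
r-r^\star\le C\sqnorm{\nabla r},\qquad\|z/4-\gamma\nabla q(z)\|\ge c\ \text{ if }q(z)\le\tfrac23\text{ and }1\le\gamma\le\bar\gamma,\label{eqcomp}
\end{equation}
where $\bar\gamma\coloneqq1+2\max\chi'$. The constants do not depend on $d$, because all the vectors involved lie in the span of $\theta$ and $z$.

We have $B_j\ge r^\star$, with equality for all $j$ when each $z_j$ minimizes the function $r$ associated with $\theta_j$. Hence $G-G^\star=\sum_ja_j^2(B_j-r^\star)$. Moreover,
\[
\nabla_{x_j}G=a_j\big(z_j/4-\gamma_j\nabla_{z_j}q_j\big),\qquad\gamma_j\coloneqq\chi(q_{j-1})+s^2\chi'(q_j)(1+q_{j+1})\in[0,\bar\gamma],
\]
where the second term of $\gamma_j$ is absent for $j=N$.

Let $j_0$ be the first index with $q_{j_0}<\frac23$. For $j<j_0$, or for every $j$ if there is no such index, we have $\gamma_j=1$ and $B_j=r(z_j)$. Then \eqref{eqcomp} gives $a_j^2(B_j-r^\star)\le C\|\nabla_{x_j}G\|^2$. For $j\ge j_0$,
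\[
a_j^2(B_j-r^\star)\le a_j^2\big(\tfrac18\|z_j\|^2+2\big)\le C\|\nabla_{x_j}G\|^2+Ca_j^2.
\]
Finally, $\gamma_{j_0}\ge1$, so \eqref{eqcomp} gives $\|\nabla G\|\ge ca_{j_0}$. Since $\sum_{j\ge j_0}a_j^2\le Ka_{j_0}^2$, we conclude that $G-G^\star\le CK\sqnorm{\nabla G}$.

We multiply all the $G_i$ by $\alpha/(C_1\sqrt k)$ and take $K\coloneqq\lfloor c\alpha/(\sqrt k\,\mu)\rfloor$ with $c$ small. The components then have curvature in $[-\alpha,\alpha]$, and their average is $\mu$-P{\L}. If $C_0$ is large, then $K\ge2$ and $Q$ has the stated order. This multiplication does not affect \eqref{eqhard}, so we ignore it below.

\textbf{Hardness.} We simulate the algorithm with a current stage $j$, initially $1$. A query $(i,x)$ names the $N$ points $\Pi(z_l)$. We then reveal $u_{ij}$ and answer as if $\chi(q_l)$ were identically zero for all $l\ge j$. Once more than $k/8$ queries have been made in stage $j$, we reveal all of $u_{1j},\ldots,u_{kj}$ and pass to stage $j+1$. These answers involve only revealed vectors.

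Apply Lemma~\ref{lemhide}, with radius $1$ and $\zeta=1/(8\sqrt k)$, to the queries and the output. When a point is named, at most $k/8$ vectors of the current stage are known, and none of any later stage. On the event of the lemma, we therefore have $q_l\le\sqrt{1/8}+\frac18<\frac12$ for all $l\ge j$. So the answers are correct, and the true and simulated runs coincide.

With at most $Q$ queries, at most $N_0$ stages are completed. At the output, $B_l\ge0$ for all $l\ge N_0+2$. Since $r^\star\le-1$,
\[
G(x)-G^\star\ge\sum_{l=N_0+2}^Na_l^2\ge\frac K8s^{2N_0}\ge\frac K8e^{-\ell/2}.
\]
The initial gap is deterministic and at most $2K$, so \eqref{eqhard} holds.
\end{proof}

We now prove the theorem in four steps.

\textbf{First}, we show that hardness is additive. Take disjoint sets $I_b\subset[n]$ and independent blocks $(G_{b,i})_{i\in I_b}$. Let block $b$ have size $k_b=|I_b|$, curvature $[-\alpha_b,\beta_b]$, hardness $Q_b$ and average $G_b$. Suppose that
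\begin{equation}
\alpha_b\le\bt,\qquad n(\alpha_b+\beta_b)/k_b\le L_i\quad\text{for every }i\in I_b.\label{eqfit}
\end{equation}
Give each block its own variable $x_b$, and define, for $i\in I_b$,
\[
f_i(x)\coloneqq\frac n{k_b}\Big(G_{b,i}(x_b)+\frac{\alpha_b}{2}\|x_b\|^2\Big)-\frac{\tau_i}{\bt}\sum_{b'}\frac{\alpha_{b'}}{2}\|x_{b'}\|^2.
\]
The first term is omitted if $i$ belongs to no block, and the second if $\bt=0$. By \eqref{eqfit}, $f_i$ has curvature in $[-\tau_i,L_i]$. The added quadratics cancel in the average, so $f(x)=\sum_bG_b(x_b)$, which is $\mu$-P{\L}.

Let $Q\coloneqq\sum_bQ_b$, and scale block $b$ so that its initial gap is $\Delta Q_b/Q$. Let $N_b$ be the number of queries to components in $I_b$. Given the other blocks, the algorithm is an algorithm for block $b$. Stopping it before it exceeds $Q_b$ queries to $I_b$, we see that \eqref{eqhard} holds for $G_b$ with probability at least $\frac34-\Exp{N_b}/Q_b$. Summing over $b$ gives
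\[
\epsilon\ge\frac{e^{-\ell/2}}{41}\sum_b\frac{\Delta Q_b}{Q}\Big(\frac34-\frac{\Exp{N_b}}{Q_b}\Big)\ge\frac{\sqrt{\epsilon\Delta}}{41}\Big(\frac34-\frac WQ\Big).
\]
For $\epsilon/\Delta$ small enough, this implies $W\ge Q/2$.

\textbf{Second}, we choose the blocks. Let $\nu\coloneqq\bt+\mu$. Class $j$ consists of the $n_j$ indices with $2^j\le L_i<2^{j+1}$. For each nonempty class, put
\[
a_j\coloneqq2^j/n,\qquad E_j\coloneqq\min\big(n_j\sqrt{a_j\nu},\ n_j^{3/2}a_j\big).
\]
We claim that class $j$ can host blocks satisfying \eqref{eqfit}, with total hardness at least $(cE_j/\mu-Cn_j)\ell$.

Suppose that $a_j\ge\nu$. If $a_j<32\mu$, then $E_j\le32n_j\mu$ and no block is needed. Otherwise, we give each index a block from Lemma~\ref{lemA}, with $\alpha=\bt/2$ and $\beta=a_j/2$. The total hardness is at least $c\ell n_j\sqrt{a_j\nu}/\mu$.

Suppose that $a_j<\nu$. Let $k\coloneqq\min(n_j,\lfloor\nu/a_j\rfloor)$, so that $n_j\sqrt k\,a_j\ge E_j/\sqrt2$. If $\sqrt k\,a_j<2C_0\mu$, then $E_j\le Cn_j\mu$ and no block is needed. Otherwise $\nu\ge ka_j\ge2\mu$, so $\alpha\coloneqq ka_j/2\le\nu/2\le\bt$. We form $\lfloor n_j/k\rfloor\ge n_j/(2k)$ blocks of size $k$ from Lemma~\ref{lemB}, with this $\alpha$. Their total hardness is at least $c\ell n_j\sqrt k\,a_j/\mu$. This proves the claim.

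By the first step, $W\ge(c\sum_jE_j/\mu-Cn)\ell$. To compare this with $\CC(\nu)$, let $\mathcal{J}$ be the set of nonempty classes with $E_j=n_j^{3/2}a_j$. Taking their union as $S$ in \eqref{eqC} gives
\[
\CC(\nu)\le\sqrt2\sum_{j\notin\mathcal{J}}E_j+2\Big(\sum_{j\in\mathcal{J}}E_j^{2/3}\Big)^{3/2}.
\]
Suppose that $\mathcal J$ is nonempty, and let $j^*\coloneqq\max\mathcal{J}$. The classes $j<j^*-\frac32\log_2n$ contribute at most $\sum n_ja_j^{2/3}\le a_{j^*}^{2/3}\le E_{j^*}^{2/3}$ to the last sum. Only $\mathcal{O}(J)$ classes remain. H\"older's inequality thus gives $\CC(\nu)\le C\sqrt J\sum_jE_j$, which proves the main bound on $W$.

\textbf{Third}, we prove that $W\ge n/2$, by a standard argument. On $\mathbb{R}^n$, let
\[
f_i(x)\coloneqq\frac{\mu L_i}{2M_1}\|x\|^2-\sqrt{2n\mu\Delta}\;\sigma_ix_i,
\]
where the $\sigma_i$ are independent uniform signs. This problem has the required profile, and $f$ is $\mu$-strongly convex with initial gap $\Delta$. Given all the answers, the signs of the unqueried components remain uniform. Each of them contributes at least $\Delta/n$ to the expected error. Hence $\epsilon\ge\Delta(1-W/n)$.

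\textbf{Fourth}, we bound $R$. Take $G$ and $Q$ from Lemma~\ref{lemA}, with $\alpha=\bt/2$, $\beta=M_1/2$, $M=\lceil4W\rceil$ and initial gap $\Delta$. Set
\[
f_i\coloneqq\frac{L_i}{M_1}\Big(G+\frac{\bt}{4}\|\cdot\|^2\Big)-\frac{\tau_i}{4}\|\cdot\|^2.
\]
This problem has the required profile, and $f=G$. Suppose that $R<Q/4$. By Markov's inequality, the algorithm uses at most $Q$ rounds and $M$ queries with probability at least $\frac12$. So \eqref{eqhard} holds with probability at least $\frac14$, and $\epsilon\ge\sqrt{\epsilon\Delta}/164$. This is false for small $\epsilon/\Delta$. Hence $R\ge Q/4$.\qed

\subsection{Proof of Theorem~\ref{theo3} and Corollary~\ref{cor2}}

Summing \eqref{eqmain} over $t<N$ gives $\Exp{\Gamma(\tilde x)}\le8\Delta_0/N$. The theorem then follows from \eqref{eqG}.

For the corollary, first run $N=\max(1,\lceil160\bt\Delta_0/\epsilon\rceil)$ iterations with $\lambda=\bt$, a set $S$ attaining \eqref{eqC}, and $p_i=\min(1,8\omega_i)$. As in \eqref{eqcost}, the expected cost is at most $n+84N\CC(\bt)/\bt$.

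Next, consider $\widetilde F\coloneqq f+\frac{3\bt}{2}\|\cdot-\tilde x\|^2$, with the quadratic term as regularizer. It is $2\bt$-strongly convex, hence $\bt$-P{\L}. Its gap at $\tilde x$ is $\Gamma(\tilde x)$, and its minimizer $y$ satisfies $\nabla f(y)=\mathcal{G}(\tilde x)$. We apply Corollary~\ref{cor1} to $\widetilde F$, starting from $\tilde x$, with $\mu=\bt$ and relative accuracy $\bt^2/(eM_1^2)$. Since $\CC(2\bt)\le\sqrt2\,\CC(\bt)$, the cost is $\mathcal{O}\big((n+\CC(\bt)/\bt)\log(eM_1/\bt)\big)$. By strong convexity, the output $z$ satisfies $M_1^2\,\Exp{\sqnorm{z-y}}\le\bt\,\Exp{\Gamma(\tilde x)}$. As $f$ is $M_1$-smooth,
\[
\Exp{\sqnorm{\nabla f(z)}}\le2\,\Exp{\sqnorm{\mathcal{G}(\tilde x)}}+2M_1^2\,\Exp{\sqnorm{z-y}}\le20\bt\,\Exp{\Gamma(\tilde x)}\le\epsilon.
\]
\qed

\end{document}
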